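# A Short Way through the Grapevine: Uncertain Noise and the Impossibility of Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jackson, Malladi and McAdams find that a Bayesian who is unsure how messages mutate learns nothing from long chains of word of mouth, however many chains she hears. This paper derives their result from one variance identity and one change of variable. The proof computes no likelihood and uses no law of large numbers. It applies to every prior with a density, and at each finite depth it gives a bound that is independent of the number of chains. A density is the right hypothesis: the original statement, for all atomless priors with convex support, is shown to be false.

> *Any testimony, the further off it is from the original truth, the less force and proof it has.*
> John Locke

## 1 Introduction

A person deciding whether a medical treatment works seldom hears from those who tested it. She hears reports of reports, each of which may have been altered on the way. Can she make up for her distance from the evidence by listening to more people?

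Jackson, Malladi and McAdams (2020, henceforth JMM) show that she can if she knows the rates at which messages change. Their main result, Proposition 1 in their paper, is that slight uncertainty about the ratio of those rates reverses the answer. As chains lengthen, her posterior converges to her prior, no matter how fast the number of chains grows.

This paper gives a short proof of that result. Changing the state has the same effect on the messages as slightly shifting the unknown bias in communication. The variance of the learner's posterior is proportional to the effect of that shift on her average belief. Since a small shift barely changes a density, the variance is small.

The statement needs one correction. JMM assume only that the prior is atomless with convex support, and I show that some such priors allow complete learning. In a later paper, Jackson, Malladi and McAdams (2026) assume a continuous, strictly positive density on a connected support. The proof here needs only a density, so it covers that hypothesis and dispenses with continuity, positivity and connectedness. Conversely, for any prior without a density, the conclusion fails at almost every total mutation rate below one half.

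**Background and Earlier Arguments.** JMM work with binomial likelihoods. They distinguish cases by the number of surviving messages, apply a law of large numbers, and locate the maximum-likelihood bias in each state. They then use a concentration lemma to restrict two integrals to neighborhoods of those maximizers. Their last step observes that the two likelihoods are translates of one another and equates the integrals. That equality treats the prior as unchanged by the translation, which is where singular priors cause trouble.

The translation is thus their observation. The simplification is to apply it at the outset, and to the expected posterior, which makes the other steps unnecessary. This comparison is with the 2020 proof; for the 2026 paper I rely on the main text only.

The remaining ingredients are classical. The variance identity is a standard property of conditional expectation, and the bound is an instance of the principle that garbling cannot add information (Blackwell, 1953). The connection between densities and small translations goes back to Plessner (1929) and Wiener and Young (1933). See Prokaj (2004) for translates of singular measures. Acemoglu, Chernozhukov and Yildiz (2016) show that limiting beliefs under an uncertain signal distribution are governed by a ratio of prior densities, and the proof of Proposition 2(1) below follows that idea.

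## 2 The Model of Noisy Relay

The model is JMM's. The state $\omega\in\{0,1\}$ equals 1 with probability $\theta\in(0,1)$. It is relayed to a learner along $n$ chains of $T$ steps each. At each step a message survives with probability $p$, whatever its content, and is otherwise lost for good. A surviving 0 becomes a 1 with probability $\mu_{01}$, and a surviving 1 becomes a 0 with probability $\mu_{10}$. These rates lie in $[0,1/2)$ and are not both zero. The chains are independent given the state and the rates.

Write
$$
M=1-\mu_{01}-\mu_{10}\in(0,1),\qquad \rho=\frac{\mu_{01}}{\mu_{01}+\mu_{10}},\qquad \delta_T=\frac{M^T}{1-M^T}.
$$
Call $\rho$ the *bias*. Since $\mu_{10}/\mu_{01}=(1-\rho)/\rho$, the ratio of the rates has a density exactly when the bias does.

Under the learner's prior, the rates are independent of the state. As in JMM's proof, $M$ is a known constant unless stated otherwise. The learner's posterior is $b=b(n,T)=\mathbb E[\omega\mid\text{messages}]$.

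If a message is 1 with probability $y$, then after surviving one more step it is 1 with probability $\mu_{01}(1-y)+(1-\mu_{10})y=\rho+M(y-\rho)$. Starting from $y=\omega$, a message that reaches the learner is therefore 1 with probability
$$
q=\rho+M^T(\omega-\rho)=(1-M^T)(\rho+\omega\delta_T). \tag{1}
$$
The distribution of the messages depends on the state and the rates only through $q$. Let $q_0$ and $q_1$ denote its values in the two states.

## 3 Learning from Long Chains

### 3.1 Known Mutation Rates

JMM's benchmark is a threshold for the number of chains. It is included for comparison and is not used in proving the main result.

**Lemma 1.** *Suppose that $p,\mu_{01},\mu_{10}$ are positive and known, and let $\lambda_T=n(T)p^TM^{2T}$. If $\lambda_T\to\infty$, then $b-\omega\to0$ in probability. If $\lambda_T\to0$, then $b\to\theta$ in probability.*

The Appendix contains the proofs.

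### 3.2 Uncertain Mutation Rates

The main result follows. Densities are extended by zero to the whole real line.

**Proposition 1.** *Suppose that the prior on $\rho$ has a density $f$. Then for every $n$ and $T$,*
$$
\mathbb E\big[(b(n,T)-\theta)^2\big]\le\theta(1-\theta)\int\big(f(x)-f(x+\delta_T)\big)^+\,dx, \tag{2}
$$
*and the right side tends to 0 as $T\to\infty$. Hence $b(n(T),T)\to\theta$ in probability for every sequence $n(T)$.*

*The convergence also holds when $M$ is uncertain, provided that $\rho$ has a density conditional on $M$.*

The last sentence covers every joint density for $(\mu_{01},\mu_{10})$.

The intuition is visible in (1). Even infinitely many chains reveal only $\rho+\omega\delta_T$. They all share the same unknown bias, so adding chains does not average it away.

For example, if $\rho$ is uniform on an interval of width $w$, the bound is $\theta(1-\theta)\min\{1,\delta_T/w\}$. A learner who observes $q$ attains it: in either state she discovers the truth with probability $\min\{1,\delta_T/w\}$ and otherwise keeps her prior. With $M=0.8$, $w=0.1$ and $T=30$, no number of chains explains more than 1.3 percent of the variance of the state.

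## 4 Extensions and Limits

### 4.1 A Fixed True Bias, and One Known Rate

Proposition 1 computes probabilities under the learner's prior. One can instead fix the true bias at an interior point of the support, as JMM do within their proof. One can also suppose that the learner knows one of the two rates, so that $M$ varies with $\rho$. The conclusion holds in both cases.

**Proposition 2.** *Suppose that $\rho$ has a density $f$, and let $n(T)$ be any sequence.*

1. *If $M$ is known and $f$ is continuous and positive at $\rho^*\in(0,1)$, then $b\to\theta$ in probability when the true bias is $\rho^*$, in either state.*
2. *If $\rho$ lies almost surely in an open interval $J$ on which $M=M(\rho)\in(0,1)$ is continuously differentiable, then $b\to\theta$ in probability under the prior.*

For instance, knowing $\mu_{01}>0$ gives $M(\rho)=1-\mu_{01}/\rho$ on $J=(\mu_{01},1)$.

### 4.2 Why a Density Is Needed

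An atomless prior can be concentrated on a set so thin that the learner can tell whether it has been shifted.

**Proposition 3.** *Suppose that $p>0$.*

1. *Let the prior on $\rho$ have no density, so that it gives positive probability to a Lebesgue-null Borel set $A$. For almost every $M\in(1/2,1)$ there is a sequence $n(T)$ such that $b-\omega\to0$ in probability conditional on $\rho\in A$.*
2. *For every $M\in(0,1)$ there are an atomless prior with convex support and a sequence $n(T)$ such that $b-\omega\to0$ in probability.*
3. *Complete learning also occurs, for some $n(T)$, with $\rho$ uniform on an interval and $M$ a suitable Borel function of $\rho$.*

The restriction $M>1/2$ in part 1 only ensures that every bias gives rates below $1/2$. Part 2 refutes the 2020 statement as worded. Part 3 shows that when $M$ is uncertain, a hypothesis on the marginal density of $\rho$ alone is not enough.

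## 5 Concluding Remarks

The impossibility of learning rests on two facts: the state enters the messages only as a small shift of the bias, and a density is insensitive to small shifts. The proof of Proposition 1 uses nothing else about the messages, which is why their number plays no role. When survival depends on content, equation (1) no longer applies. That case lies outside JMM's Proposition 1 and is not treated here.

## Appendix A: Proof of the Main Result

**Proof of Proposition 1:**

Since $b=\mathbb E[\omega\mid\text{messages}]$, we have $\mathbb E[b]=\theta$ and $\mathbb E[b^2]=\mathbb E[\omega b]$. Therefore
$$
\mathbb E[(b-\theta)^2]=\mathbb E[(\omega-\theta)b]=\theta(1-\theta)\big(\mathbb E[b\mid\omega=1]-\mathbb E[b\mid\omega=0]\big). \tag{3}
$$
By (1), $\mathbb E[b\mid\omega,\rho]=h(\rho+\omega\delta_T)$ for some measurable $h:\mathbb R\to[0,1]$, which may depend on $n$ and $T$. As $\rho$ is independent of $\omega$, the difference in (3) equals
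$$
\mathbb E[h(\rho+\delta_T)-h(\rho)]=\int h(x+\delta_T)\big(f(x)-f(x+\delta_T)\big)\,dx\le\int\big(f(x)-f(x+\delta_T)\big)^+dx.
$$
This proves (2).

Because $\delta_T\to0$, the last integral tends to 0. For a continuous function of compact support this follows from uniform continuity. Such functions $g$ are dense in $L^1$, and replacing $f$ by $g$ changes the integral by at most $2\|f-g\|_1$.

If $M$ is uncertain, bound the difference in (3) in the same way conditional on $M$. The resulting integral is at most 1 and tends to 0 for almost every $M$, so its expectation tends to 0. ∎

## Appendix B: Proofs of the Complementary Results

**Proof of Lemma 1:**

This is a standard second-moment argument, of the kind used for broadcasting on trees by Evans, Kenyon, Peres and Schulman (2000).

Sum $s-q_0$ over the received messages $s\in\{0,1\}$ and divide by $np^TM^T$. Given the state, the result has mean $\omega$ and variance at most $1/\lambda_T$. The posterior minimizes mean squared error, so $\mathbb E[(b-\omega)^2]\le1/\lambda_T$.

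For the converse, let $L$ be the likelihood ratio of state 1 to state 0. The difference in (3) is $\mathbb E[b(L-1)\mid\omega=0]$. By Cauchy–Schwarz and independence of the chains, its square is at most
$$
\mathbb E[L^2\mid\omega=0]-1=\left(1+\frac{p^TM^{2T}}{q_0(1-q_0)}\right)^n-1.
$$
This tends to 0 when $\lambda_T\to0$, since $q_0\to\rho\in(0,1)$. ∎

**Proof of Proposition 2, Part 1:**

Under the learner's prior, the density of $q$ in state $\omega$ is
$$
g_\omega(y)=\frac1{1-M^T}\,f\!\left(\frac{y-\omega M^T}{1-M^T}\right).
$$
If $m$ messages arrive and $k$ of them are 1s, her likelihood ratio is $\int\beta g_1\big/\int\beta g_0$, where $\beta(y)\propto y^k(1-y)^{m-k}$ is a beta density on $[0,1]$.

Let $q^*_T\to\rho^*$ be the true value of $q$. By Chebyshev's inequality, $|k-mq_T^*|\le C\sqrt m$ with probability at least $1-1/(4C^2)$. It therefore suffices to show, for each $C$, that the ratio tends to 1 along every sequence of counts satisfying this inequality. Passing to a subsequence, we may assume that $(k,m)$ is constant or that $m\to\infty$.

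In the first case, both integrals tend to $\int\beta f>0$, by (1) and bounded convergence.

In the second case, the mode and mean of $\beta$ tend to $\rho^*$ and its variance is at most $1/m$. Its mass outside any neighborhood of $\rho^*$ thus vanishes. Since $\beta$ is unimodal, so does its supremum outside any neighborhood. Given $\eta>0$, choose a neighborhood $U$ on which $|g_\omega-f(\rho^*)|\le\eta$ for all large $T$. Then $\int_U\beta\to1$ and $\int_{U^c}\beta g_\omega\le\sup_{U^c}\beta\to0$. As $\eta$ is arbitrary, both integrals tend to $f(\rho^*)>0$. ∎

**Proof of Proposition 2, Part 2:**

Now $\mathbb E[b\mid\omega,\rho]=H(q)$ for some measurable $H:\mathbb R\to[0,1]$. Fix a state and put $\varphi(x)=x+M(x)^T(\omega-x)$. By (3), it suffices to show that $\int_J(H\circ\varphi-H)f\to0$ uniformly in $H$. By $L^1$ approximation, we may replace $f$ by a continuous $g$ supported in the interior of a compact interval $K\subset J$.

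Uniformly on $K$, we have $\varphi(x)\to x$ and $\varphi'(x)\to1$. For large $T$, then, $\varphi$ is increasing on $K$ and $\varphi(K)$ contains the support of $g$. Changing variables in $\int Hg$ gives
$$
\left|\int_K(H\circ\varphi-H)\,g\right|\le\int_K\big|g-(g\circ\varphi)\,\varphi'\big|\to0. \qquad ∎
$$

**Proof of Proposition 3:**

Fix $T$. An infinite sequence of chains determines $q$, by the strong law of large numbers, and is independent of $\omega$ given $q$. By martingale convergence, we can choose $n(T)$ so that
$$
\mathbb E\big|b(n(T),T)-\Pr(\omega=1\mid q)\big|\le1/T.
$$
In each part it thus suffices to show that, for every $T$, $q$ reveals the state on the event in question.

*Part 1.* Let $F$ be the prior. By Fubini's theorem,
$$
\int F(A+d)\,\mathrm dd=\int\operatorname{Leb}(x-A)\,\mathrm dF(x)=0,
$$
so $F(A+d)=F(A-d)=0$ for almost every $d$. Each map $M\mapsto\delta_T$ is a diffeomorphism onto its image. Hence, for almost every $M$,
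$$
F(A+\delta_T)=F(A-\delta_T)=0\quad\text{for all }T. \tag{4}
$$
Observing $q$ amounts to observing $X=\rho+\omega\delta_T$. By (4), almost surely $X\in A$ implies $\omega=0$, and $X\in A+\delta_T$ implies $\omega=1$. One of these events occurs whenever $\rho\in A$.

*Part 2.* Let $Z\in[0,1]$ have independent binary digits, each equal to 1 with probability $1/3$. Its law is atomless and has support $[0,1]$. It is concentrated on the Lebesgue-null set $B$ of numbers in which the digit 1 has frequency $1/3$.

By the same Fubini argument, we can choose $w\in(0,M/2)$ such that $\Pr(Z\in B\pm\delta_T/w)=0$ for all $T$. Set $\rho=1/2+wZ$. Both mutation rates are then below $1/2$, and both $\rho$ and $\mu_{10}/\mu_{01}$ have atomless laws with convex support. The set $A=1/2+wB$ has probability one and satisfies (4), so $q$ reveals the state almost surely.

*Part 3.* Let $\rho$ be uniform on $[1/4,1/3]$. Write $\varepsilon=M^T$, so that $q_0=\rho(1-\varepsilon)$ and $q_1=q_0+\varepsilon$, and let braces denote fractional parts. For any $\rho$ and $N$, every interval of values of $\varepsilon$ of length $5/N$ contains a closed subinterval of length $1/(12N)$ on which
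$$
\{Nq_0\}<1/2<\{Nq_1\}. \tag{5}
$$
To see this, take the first four points with $\{N\varepsilon\}=1/2$. From one to the next, $Nq_0$ falls by $\rho$, so the four values leave no gap longer than $1/3$ modulo 1. Select the first point with $\{Nq_0\}\in[1/12,5/12]$. There $\{Nq_1\}\in[7/12,11/12]$, and raising $\varepsilon$ by at most $1/(12N)$ preserves (5).

Start with the interval $[0.6,0.9]$ of values of $M$. For $T=1,2,\ldots$, choose $N_T$ large and shrink the current interval by this rule, so that (5) holds on it with $N=N_T$. The new interval has length at least $1/(12TN_T)$ for every $\rho$, so a single $N_{T+1}$ serves all $\rho$ at the next stage. Its endpoints are Borel functions of $\rho$.

Let $M(\rho)$ be the limit of the left endpoints. Then for every $T$, the state is 1 exactly when $\{N_Tq\}>1/2$. ∎
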